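# A Short Proof of the Optimality-Gap Bound for Wireless Federated Learning with Downlink-Uplink Beamforming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Dong, Liang, Afana and Ahmed bounded the expected optimality gap of federated learning (FL) over noisy analog links with downlink and uplink beamforming. We give a short proof of their bound, with the same constants, the same range of learning rates, and arbitrary complex aggregation weights. The proof pairs the global update with a conjugate companion, completes a square, and controls local training by a single induction. It needs no separate second-moment analysis of the local updates, and it avoids an equality in the original argument that fails for complex weights. It also gives a contracting bound when the learning rate is small enough.

## I. Introduction

In federated learning (FL), devices train a common model by alternating local stochastic gradient descent (SGD) with aggregation at a server [1]. Over analog wireless links, each device starts from a noisy copy of the model. The server then receives a noisy sum whose weights depend on the channels. A convergence bound shows what these distortions cost and provides an objective for transceiver design.

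Such bounds were obtained for a noisy downlink in [2], and for noise on both links in [3]–[5]. Zhang et al. [6] treated a multi-antenna base station (BS) with phase-aligned devices, for which the aggregation weights are positive. That paper omits detailed proofs and credits techniques of Guo et al. [4]. The extended version [7] also allows devices without channel knowledge, whose weights are complex. Its main theorem, [7, Proposition 1], underlies the beamforming algorithms developed there.

The only earlier proof of this theorem that we know is the one in [7]. It estimates the linear and quadratic terms of the smoothness inequality separately, through eleven auxiliary quantities. The drift of the local iterates is obtained from coupled inequalities with nested sums, and is then used again to bound the second moment of each local update.

### A. Contributions

We prove [7, Proposition 1] in three steps, using none of the lemmas of [7].

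- **Conjugate pairing.** We add to the squared norm of the update that of a companion with conjugated weights and negated downlink noise. All cross terms cancel, leaving a problem with real weights. We are not aware of an earlier use of this pairing in FL. The split of the weights into real and imaginary parts, and the bound on the imaginary part, follow [7].
- **Completing a square.** We keep the linear and quadratic terms together, which removes the second-moment analysis of [7, Appendix B]. This device is standard for local SGD [8], [9], and is used with noisy links in [5].
- **One induction.** The displacement of a local iterate consists of orthogonal terms and a small remainder. The triangle inequality in root-mean-square norm, a familiar tool for SGD [10], then bounds the drift without nested sums. The result plays the role of [4, Lemma 3].

### B. Organization and Notation

Section II describes the system, Section III gives the convergence analysis, and Section IV concludes. The proofs are in the appendices.

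*Notation:* For even $D$, we identify $\mathbb R^D$ with $\mathbb C^{D/2}$ by taking the two halves of a vector as its real and imaginary parts. We write $|\cdot|$ for the modulus or Euclidean norm, $(\cdot)^*$ for the conjugate, and $j=\sqrt{-1}$. For random vectors,
$$\langle \mathbf v,\mathbf y\rangle\triangleq\mathfrak{Re}\,\mathbb E[\mathbf v^{\mathsf H}\mathbf y],\qquad \|\mathbf v\|^2\triangleq\mathbb E|\mathbf v|^2 .$$
We call $\mathbf v$ and $\mathbf y$ orthogonal if $\mathbb E[\mathbf v^{\mathsf H}\mathbf y]=0$. Multiplication by complex constants preserves orthogonality. Empty sums equal $0$ and empty products equal $1$.

## II. System Model

### A. FL System

The system is that of [7]. Device $k\in\{1,\dots,K\}$ has $S_k$ samples and a local loss $F_k:\mathbb R^D\to\mathbb R$. The global loss is $F=\sum_k (S_k/S)F_k$, where $S=\sum_kS_k$, and its minimum is $F^\star$. In round $t\in\{0,\dots,T-1\}$, the BS holds the global model $\boldsymbol\theta_t$.

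### B. Downlink-Uplink Analog Transmission

*1) Downlink broadcast:* The BS uses the beamformer $\mathbf w^{\rm dl}_t$ over the channel $\mathbf h_{k,t}$, with receiver noise variance $\sigma_{\rm d}^2$. After rescaling, device $k$ obtains
$$\boldsymbol\theta^0_{k,t}=\boldsymbol\theta_t+\mathbf n_{k,t},\qquad N_{k,t}\triangleq\|\mathbf n_{k,t}\|^2=\frac{D\sigma_{\rm d}^2}{2|(\mathbf w^{\rm dl}_t)^{\mathsf H}\mathbf h_{k,t}|^2}.\tag{1}$$

*2) Local model update:* For $\tau=0,\dots,J-1$, the device computes
$$\boldsymbol\theta^{\tau+1}_{k,t}=\boldsymbol\theta^\tau_{k,t}-\eta_t\big(\nabla F_k(\boldsymbol\theta^\tau_{k,t})+\boldsymbol\xi^\tau_{k,t}\big),\tag{2}$$
where $\boldsymbol\xi^\tau_{k,t}$ is the error of the mini-batch gradient. Its local model change is $\boldsymbol\Delta_{k,t}\triangleq\boldsymbol\theta^J_{k,t}-\boldsymbol\theta^0_{k,t}$.

*3) Uplink aggregation:* Let $\alpha_{k,t}\in\mathbb C$ be the effective gain of device $k$ after transmit weighting and unit-norm receive beamforming. The weights $\rho_{k,t}\triangleq\alpha_{k,t}/\sum_l\alpha_{l,t}$ sum to one. With BS noise variance $\sigma_{\rm u}^2$, the new model is
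$$\boldsymbol\theta_{t+1}=\boldsymbol\theta_t+\sum_k\rho_{k,t}(\boldsymbol\Delta_{k,t}+\mathbf n_{k,t})+\mathbf u_t,\qquad U_t\triangleq\|\mathbf u_t\|^2=\frac{D\sigma_{\rm u}^2}{2|\sum_k\alpha_{k,t}|^2}.\tag{3}$$

As in the analysis of [7], the channels, beamformers and powers are given, and the denominators above are nonzero. The noise vectors $\mathbf n_{k,t}$ and $\mathbf u_t$ have zero mean. They are independent of one another, of $\boldsymbol\theta_0$, and of the mini-batch draws.

## III. Convergence Analysis on Global Training Loss

### A. Assumptions

The following hold for every device, round and local step.

**Assumption 1.** Each $F_k$ is differentiable, $L$-smooth and $\lambda$-strongly convex, with $\lambda>0$. That is, for all $\mathbf v,\mathbf y\in\mathbb R^D$,
$$\tfrac\lambda2|\mathbf y-\mathbf v|^2\le F_k(\mathbf y)-F_k(\mathbf v)-(\mathbf y-\mathbf v)^{\mathsf T}\nabla F_k(\mathbf v)\le\tfrac L2|\mathbf y-\mathbf v|^2 .$$

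**Assumption 2.** The error $\boldsymbol\xi^\tau_{k,t}$ has zero mean given $\boldsymbol\theta_t$, $\mathbf n_{k,t}$ and the device's earlier mini-batches. Also, $\|\boldsymbol\xi^\tau_{k,t}\|^2\le\mu$.

**Assumption 3.** We have $\|\nabla F(\boldsymbol\theta_t)-\sum_k\phi_k\nabla F_k(\boldsymbol\theta_t)\|^2\le\delta$ when $\phi_k=\mathfrak{Re}\,\rho_{k,t}$ for all $k$, and when $(\phi_k)$ is a coordinate vector.

**Assumption 4.** We have $\|\nabla F(\boldsymbol\theta_t)\|\le\zeta$ and $\|\boldsymbol\Delta_{k,t}\|\le\nu$.

**Remark 1.** These conditions ask no more than those of [7]. There, Assumption 3 is stated for real weights summing to one and is applied to the choices listed above. Assumption 4 is imposed there on every realization, whereas we need it only in mean square.

Assumption 1 gives $\lambda\le L$ and the textbook inequalities [11, Section 2.1]
$$|\nabla F_k(\mathbf y)-\nabla F_k(\mathbf v)|\le L|\mathbf y-\mathbf v|,\tag{4}$$
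$$2\lambda\,(F(\mathbf v)-F^\star)\le|\nabla F(\mathbf v)|^2\le2L\,(F(\mathbf v)-F^\star).\tag{5}$$
In particular, $\mathbb E[F(\boldsymbol\theta_t)]$ is finite for $t<T$, by (5) and Assumption 4.

### B. Upper Bound on the Optimality Gap

Fix a round, and drop the subscript $t$ where no confusion can arise. Put
$$r_k\triangleq\mathfrak{Re}\,\rho_k,\qquad \beta\triangleq\sum_k|r_k|,\qquad b\triangleq\sum_k|\mathfrak{Im}\,\rho_k|,$$
$$\mathbf g\triangleq\nabla F(\boldsymbol\theta_t),\qquad \mathbf g_k\triangleq\nabla F_k(\boldsymbol\theta_t),\qquad \mathbf a\triangleq\sum_kr_k\boldsymbol\Delta_k .$$
The numbers $\beta$ and $b$ are called $\beta^{\rm re}_t$ and $\beta^{\rm im}_t$ in [7]. Independence of the noise and Assumption 2 give, respectively, the following facts.

- **(O1)** The vector $\mathbf u$ is orthogonal to $\mathbf g$ and to every $\mathbf n_k$ and $\boldsymbol\Delta_k$. Each $\mathbf n_k$ is orthogonal to $\mathbf g$ and $\mathbf g_k$, and to $\mathbf n_l$ and $\boldsymbol\Delta_l$ for $l\ne k$.
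- **(O2)** Each $\boldsymbol\xi^\tau_k$ is orthogonal to $\mathbf g$, $\mathbf g_k$, $\mathbf n_k$, and to $\boldsymbol\xi^i_k$ for $i<\tau$.

The first lemma reduces one round to a question about the real-weighted aggregate $\mathbf a$.

**Lemma 1.** Under Assumptions 1 and 4,
$$\mathbb E[F(\boldsymbol\theta_{t+1})-F(\boldsymbol\theta_t)]\le\langle\mathbf g,\mathbf a\rangle+L\|\mathbf a\|^2+\nu\zeta b+L\nu^2b^2+L\sum_k|\rho_k|^2N_k+\frac L2U .$$

*Proof:* See Appendix A.

The second lemma bounds the two terms containing $\mathbf a$ together.

**Lemma 2.** Let $\gamma\triangleq\eta J$ and $x\triangleq2L\gamma$. Suppose $0<x<1$, and let $V\triangleq x/(1-x)$. Under Assumptions 1–4,
$$\begin{aligned}\langle\mathbf g,\mathbf a\rangle+L\|\mathbf a\|^2\le{}&\frac\gamma2(xV\beta^2-1)\|\mathbf g\|^2+\frac{LV\beta}2\sum_k|r_k|N_k\\&+\gamma\delta+\frac{\gamma V\beta^2}2\Big(x\delta+\frac\mu J+\frac{J-1}{2J^2}\,x\mu\Big).\end{aligned}$$

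*Proof:* See Appendix B.

Combining the lemmas gives the main theorem of [7], which we state with its original constants.

**Proposition 1** ([7, Proposition 1]). Let $Q_t\triangleq1-4\eta_t^2J^2L^2$ and $V_t\triangleq(1-Q_t+\sqrt{1-Q_t})/Q_t$. Suppose that Assumptions 1–4 hold and that, in every round,
$$\frac1{2L(4\beta_t^2+1)}\le\eta_tJ<\frac1{2L}.\tag{6}$$
Then, with $\Gamma\triangleq\mathbb E[F(\boldsymbol\theta_0)]-F^\star$,
$$\mathbb E[F(\boldsymbol\theta_T)]-F^\star\le\Gamma\prod_{t=0}^{T-1}G_t+\sum_{t=0}^{T-1}(C_t+H_t)\prod_{s=t+1}^{T-1}G_s,\tag{7}$$
where
$$G_t\triangleq\frac{1-Q_t}{4\eta_tJ\lambda}(4V_t\beta_t^2-1)+1,$$
$$C_t\triangleq\frac{1-Q_t}{4L}\Big(V_t(4\delta+\mu)+4\delta+\frac\mu J\Big)\beta_t^2+\eta_tJ\delta+\nu\zeta b_t+L\nu^2b_t^2,$$
$$H_t\triangleq\frac{LD}2\bigg(\sigma_{\rm d}^2\sum_k\frac{V_t\beta_t|\mathfrak{Re}\,\rho_{k,t}|+|\rho_{k,t}|^2}{|(\mathbf w_t^{\rm dl})^{\mathsf H}\mathbf h_{k,t}|^2}+\frac{\sigma_{\rm u}^2}{2|\sum_k\alpha_{k,t}|^2}\bigg).$$

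*Proof:* See Appendix C.

The terms of (7) containing $C_t$ add up to the quantity $\Lambda$ of [7], and $H_t$ is the per-round beamforming objective used there.

**Remark 2.** The first display of [7, Appendix B] equates $\|\sum_k\rho_k\boldsymbol\Delta_k\|^2$ with $\|\sum_k(\mathfrak{Re}\,\rho_k)\boldsymbol\Delta_k\|^2+\|\sum_k(\mathfrak{Im}\,\rho_k)\boldsymbol\Delta_k\|^2$. Since the $\boldsymbol\Delta_k$ are complex, this omits a cross term. For $(\rho_1,\rho_2)=(\frac{1+j}2,\frac{1-j}2)$ and $(\Delta_1,\Delta_2)=(1,j)$, the two expressions equal $2$ and $1$. The pairing in Appendix A shows that the conclusion of that display is nevertheless true.

Under (6) we have $G_t\ge1$, so the first term of (7) does not decay. The same two lemmas also give a contracting bound.

**Corollary 1.** Replace (6) by the condition that $x_t\triangleq2L\eta_tJ$ satisfies $x_t>0$ and $x_t^2\beta_t^2<1-x_t$ in every round. Then (7) holds with $G_t$ replaced by
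$$G_t'\triangleq1-\lambda\eta_tJ\,(1-x_tV_t\beta_t^2)\in(0,1).$$

*Proof:* See Appendix C.

*Special case for joint transmit-receive beamforming:* With phase alignment, the weights are positive, so $\beta_t=1$ and $b_t=0$. Proposition 1 then becomes [7, Corollary 1], valid for $\frac1{10L}\le\eta_tJ<\frac1{2L}$. Corollary 1 above applies for $0<\eta_tJ<\frac{\sqrt5-1}{4L}$.

## IV. Conclusion

The optimality-gap bound of [7] follows from the parallelogram law, one completed square, and one induction over the local steps. The proof covers both uplink beamforming cases at once and retains the beamforming objective $H_t$. For small enough learning rates, the same objective appears in a contracting bound.

## Appendix A: Proof of Lemma 1

Let $\mathbf m\triangleq j\sum_k(\mathfrak{Im}\,\rho_k)\boldsymbol\Delta_k$. Define the update and its companion by
$$\mathbf d_+\triangleq\sum_k\rho_k(\boldsymbol\Delta_k+\mathbf n_k),\qquad \mathbf d_-\triangleq\sum_k\rho_k^*(\boldsymbol\Delta_k-\mathbf n_k).$$
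Since $\sum_k\rho_k\boldsymbol\Delta_k=\mathbf a+\mathbf m$ and $\sum_k\rho_k^*\boldsymbol\Delta_k=\mathbf a-\mathbf m$, (O1) gives
$$\|\mathbf d_\pm\|^2=\|\mathbf a\pm\mathbf m\|^2+\sum_k|\rho_k|^2\big(N_k\pm2\langle\boldsymbol\Delta_k,\mathbf n_k\rangle\big).$$
Adding the two identities and discarding $\|\mathbf d_-\|^2$, we get
$$\tfrac12\|\mathbf d_+\|^2\le\|\mathbf a\|^2+\|\mathbf m\|^2+\sum_k|\rho_k|^2N_k.\tag{8}$$
By smoothness, (3) and (O1),
$$\mathbb E[F(\boldsymbol\theta_{t+1})-F(\boldsymbol\theta_t)]\le\langle\mathbf g,\mathbf a+\mathbf m\rangle+\frac L2\big(\|\mathbf d_+\|^2+U\big).$$
Assumption 4 gives $\|\mathbf m\|\le\nu b$ and hence $\langle\mathbf g,\mathbf m\rangle\le\nu\zeta b$. Substituting these bounds and (8) proves the lemma. ∎

## Appendix B: Proof of Lemma 2

*Completing the square.* By (2), $\mathbf a=-\gamma(\mathbf p+\mathbf z)$, where
$$\mathbf p\triangleq\frac1J\sum_k\sum_{\tau<J}r_k\nabla F_k(\boldsymbol\theta_k^\tau),\qquad \mathbf z\triangleq\frac1J\sum_k\sum_{\tau<J}r_k\boldsymbol\xi_k^\tau .$$
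By (O2), $\langle\mathbf g,\mathbf z\rangle=0$ and $\|\sum_{\tau<J}\boldsymbol\xi_k^\tau\|^2\le J\mu$. Hence $\|\mathbf z\|^2\le\beta^2\mu/J$. Convexity of the squared norm gives $\|\mathbf p+\mathbf z\|^2\le\|\mathbf p\|^2/x+\|\mathbf z\|^2/(1-x)$. Since $L\gamma=x/2$,
$$\begin{aligned}\langle\mathbf g,\mathbf a\rangle+L\|\mathbf a\|^2&=\frac\gamma2\big(x\|\mathbf p+\mathbf z\|^2-2\langle\mathbf g,\mathbf p\rangle\big)\\&\le\frac\gamma2\Big(\|\mathbf p-\mathbf g\|^2-\|\mathbf g\|^2+V\beta^2\frac\mu J\Big).\end{aligned}\tag{9}$$

*The induction.* Let $\mathbf e_k^\tau\triangleq\nabla F_k(\boldsymbol\theta_k^\tau)-\mathbf g_k$, and define $R_k\ge0$ by
$$(1-x)R_k^2=N_k+2\gamma^2(\|\mathbf g\|^2+\delta)+\eta^2(J-1)\mu.\tag{10}$$
We claim that $\|\mathbf e_k^\tau\|\le LR_k$ for $0\le\tau<J$. By (1) and (2),
$$\boldsymbol\theta_k^\tau-\boldsymbol\theta_t=\Big(\mathbf n_k-\eta\tau\,\mathbf g_k-\eta\sum_{i<\tau}\boldsymbol\xi_k^i\Big)-\eta\sum_{i<\tau}\mathbf e_k^i .$$
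The summands in parentheses are pairwise orthogonal by (O1) and (O2). Also, $\|\mathbf g_k\|^2\le2(\|\mathbf g\|^2+\delta)$ by Assumption 3. So the vector in parentheses has squared norm at most $(1-x)R_k^2$. If the claim holds for all $i<\tau$, then (4) and $\eta\tau L\le x/2$ give
$$\|\mathbf e_k^\tau\|\le L\|\boldsymbol\theta_k^\tau-\boldsymbol\theta_t\|\le L\Big(\sqrt{1-x}+\frac x2\Big)R_k\le LR_k ,$$
because $\sqrt{1-x}\le1-x/2$. The hypothesis is empty for $\tau=0$, so the claim follows.

Now $\mathbf p-\mathbf g=(\sum_kr_k\mathbf g_k-\mathbf g)+\frac1J\sum_k\sum_{\tau<J}r_k\mathbf e_k^\tau$. Assumption 3, the claim and the Cauchy–Schwarz inequality give
$$\frac\gamma2\|\mathbf p-\mathbf g\|^2\le\gamma\delta+\gamma\Big(\sum_k|r_k|LR_k\Big)^2\le\gamma\delta+\beta\sum_k|r_k|\,\gamma L^2R_k^2 .$$
Multiplying (10) by $\gamma L^2/(1-x)=LV/2$ shows that
$$\gamma L^2R_k^2=\frac{LV}2N_k+\frac{\gamma xV}2\Big(\|\mathbf g\|^2+\delta+\frac{J-1}{2J^2}\mu\Big).$$
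Substituting the last two displays into (9) proves the lemma. ∎

## Appendix C: Proofs of Proposition 1 and Corollary 1

Since $1-Q_t=x^2$, we have $V_t=x/(1-x)=V$. Using $x=V(1-x)$, the constants of Proposition 1 become
$$\begin{aligned}G_t&=1+\frac{\gamma L^2}\lambda(4V\beta^2-1),\\ C_t&=\gamma\delta+\frac{\gamma V\beta^2}2\Big(4\delta+\frac\mu J+\frac{J-1}J\,x\mu\Big)+\nu\zeta b+L\nu^2b^2,\\ H_t&=LV\beta\sum_k|r_k|N_k+L\sum_k|\rho_k|^2N_k+\frac L2U .\end{aligned}$$
Let $\varepsilon_t\triangleq\mathbb E[F(\boldsymbol\theta_t)]-F^\star$. Inserting Lemma 2 into Lemma 1 and comparing term by term with $C_t+H_t$, we obtain
$$\varepsilon_{t+1}\le\varepsilon_t+\frac\gamma2(xV\beta^2-1)\|\mathbf g\|^2+C_t+H_t\qquad(0<x<1).\tag{11}$$

For Proposition 1, enlarge $xV\beta^2-1$ to $4V\beta^2-1$. The latter is nonnegative, because the lower bound in (6) reads $4x\beta^2\ge1-x$. By (5), $\|\mathbf g\|^2\le2L\varepsilon_t\le2L^2\varepsilon_t/\lambda$. Hence $\varepsilon_{t+1}\le G_t\varepsilon_t+C_t+H_t$ with $G_t\ge1$, and iterating gives (7).

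For Corollary 1, the hypothesis gives $0<x<1$ and $xV\beta^2<1$. By (5), $\|\mathbf g\|^2\ge2\lambda\varepsilon_t$, so (11) yields $\varepsilon_{t+1}\le G_t'\varepsilon_t+C_t+H_t$. Since $\lambda\gamma\le x/2<1$, we have $G_t'\in(0,1)$, and we iterate as before. ∎
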